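# The Restart Time of Online Bayesian Calibration under Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

An online calibrator can follow gradual drift by forgetting and can respond to abrupt change by restarting. The B-BRPC method of Xu and Park does both. It runs one forgetting filter for each candidate change time, weights the filters using a change hazard $h$, and restarts when a younger filter outweighs the oldest. We ask what triggers this restart. For the exact, unpruned recursion at a fixed design, we determine the restart time as $h\to0$, allowing nonlinear simulators and misspecified Gaussian streams. One number $c$, which does not depend on the simulator, separates two regimes. If $c<1$, the rule is a timer: it fires at an asymptotically deterministic time of order $h^{-1}\log(1/h)$, whatever bounded drifts and jumps the system undergoes. On stationary streams we obtain the leading constant and a Gumbel limit law. If $c\ge1$, it fires at time $h^{-1/c+o(1)}$. For a correctly specified stationary discrepancy model, $c$ is the largest canonical correlation between past and future, so the rule is always a timer. This holds even on data drawn from its own change-point prior. We also find the sharp threshold at which a decaying hazard prevents false restarts.

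## 1 Introduction

A digital twin is useful only while its simulator agrees with the physical system. When the system evolves, the calibrator must discard stale information. It can do so continuously, by adding process noise, or all at once, by restarting.

Xu and Park [17] combine the two approaches. Their Bayesian Recursive Projected Calibration (BRPC) first filters the calibration parameter and then filters a Gaussian–Markov discrepancy on the residuals. The variant B-BRPC launches a BRPC *expert* at every batch and weights the experts by Bayesian online change-point detection (BOCPD). It restarts when some expert outweighs the *anchor*, the expert launched at the last restart. They observe that an overconfident learner restarts too often and that a quickly adapting one hides changes. Their bounds for this rule compare one candidate with the anchor, given the odds at the candidate's birth. They do not determine when the rule fires.

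We ask: **once the experts forget, what makes the rule restart?** Two forgetting filters fed the same data soon make the same predictions, so their weight ratio freezes. Wrong candidates are therefore never eliminated. Their weights accumulate, and each newborn expert receives a fixed fraction of the total. The evidence needed to overtake the anchor falls steadily until ordinary noise supplies it.

**Contributions.** **(i) The restart time.** We identify the exponent $c$ and prove a transition at $c=1$. Below it we obtain the leading term of the restart time and, on stationary streams, its limit law (Theorems 1 and 2). **(ii) Control of false restarts.** We give a sharp threshold for decaying hazards (Theorem 3) and show that pruning changes the order of the restart time (Proposition 3). **(iii) Explicit constants.** For stationary forgetting we compute $c$ in closed form, including the amount of overconfidence at which the transition occurs (Proposition 4).

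## 2 Related Work

**Restarted change-point detection.** BOCPD is due to Adams and MacKay [1] and Fearnhead and Liu [7]. The anchor comparison comes from Alami et al. [2, 3], who bound false alarms and delay for independent Bernoulli and multinomial data. Their experts do not forget, and their newborn weight is proportional to the anchor's likelihood. B-BRPC keeps the original BOCPD newborn weight. With margin one, it therefore fires when the most probable run length first drops. We obtain limit laws for both normalizations under forgetting, and we know of no earlier limit law for either in this setting.

**Detection with adaptive filters.** Run-length weights are often combined with recursive filters [6]. It has long been known that a Kalman filter absorbs a state jump and leaves only a transient in its innovations [16]. Asymptotic detection theory for hidden Markov models [8] treats evidence that grows linearly after a change, whereas the total evidence is finite here. Moustakides [14] studies immediate detection in such models. Han and Qu [10] report persistent alarms from a different monitor attached to an adaptive Kalman filter.

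**Probabilistic tools.** We use filter stability in Hilbert's metric [4, 5], martingale projections [9], and the block method for extremes [13]. The closed form rests on Pinsker's representation of the Gaussian information density [12, 15]. Homogeneity is a standard tool for Gaussian tails [11]. Appendix D establishes an approximate homogeneity for the nonlinear two-stage filter.

## 3 Problem Setup

Batches are observed at a fixed design $X$ and follow
$$Y_t=\zeta_t+\sum_{j\ge0}\Psi_j\xi_{t-j},\qquad t\in\mathbb Z,$$
where the $\xi_t$ are independent standard normal vectors. The deterministic path $\zeta_t$ may drift and jump arbitrarily within a bounded set, and $\zeta_t=\zeta_1$ for $t\le0$. The random part contains noise and any stochastic discrepancy. It need not agree with the learner's model.

Write $f(\theta)=y_s(X,\theta)$ for the simulator. At time $t=s+k$, the expert born at $s$ holds a parameter forecast density $\bar q_{s,t}$ and a discrepancy forecast $\mathcal N(b_{s,t},\Pi_k)$ at the design. It starts from $\bar q_{s,s}=\pi_0$, $b_{s,s}=0$ and the prior covariance $\Pi_0$. Its predictive density is
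$$p_{s,t}(y)=\int\mathcal N\big(y;f(\theta)+b_{s,t},\Sigma_k\big)\,\bar q_{s,t}(\theta)\,d\theta,\qquad \Sigma_k=\Pi_k+R .$$

The parameter update is $q_{s,t}(\theta)\propto\bar q_{s,t}(\theta)\,\mathcal N(Y_t;f(\theta),\Sigma_\theta)^{\eta_\theta}$, followed by a transition $p(\theta'\mid\theta)$. With $\hat f_{s,t}=\int f q_{s,t}$ and $\Gamma_k=\Pi_k(\Pi_k+R/\eta_\delta)^{-1}$, the discrepancy update is
$$b_{s,t+1}=\rho_\delta\{b_{s,t}+\Gamma_k(Y_t-\hat f_{s,t}-b_{s,t})\},\qquad \Pi_{k+1}=\rho_\delta^2(I-\Gamma_k)\Pi_k+q_\delta\Pi_0 .\tag{1}$$
This is the shared-discrepancy BRPC of [17], with the exact parameter posterior in place of particles.

The anchor is expert $1$, with $w_{1,1}=1$. Given deterministic hazards $h_t$, the normalized weights for $t\ge2$ are
$$w_{s,t}\propto(1-h_t)\,w_{s,t-1}\,p_{s,t}(Y_t)\quad(s<t),\qquad w_{t,t}\propto h_t\,p_{t,t}(Y_t).\tag{2}$$
For a fixed margin $\rho_B\ge1$, the restart time is
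$$\tau=\inf\Big\{t\ge2:\max_{2\le s\le t}w_{s,t}>\rho_B\,w_{1,t}\Big\}.$$
For the analysis, (2) is continued beyond $\tau$ without resetting.

**Assumption 1 (Bounded system and forgetting experts).**

1. We have $|\zeta_t|\le C$ and $\|\Psi_j\|\le C\beta^j$ for some $\beta<1$, and $\Psi_0$ has full row rank.
2. The parameter set $\Theta$ is a compact box and $f$ is Lipschitz. The densities $\pi_0$ and $p(\cdot\mid\cdot)$ are bounded above and away from zero.
3. We have $\rho_\delta\in(0,1]$, $q_\delta,\eta_\theta,\eta_\delta>0$, $R,\Sigma_\theta\succ0$ and $0\ne\Pi_0\succeq0$.

A uniform prior and a Gaussian random walk truncated to $\Theta$ satisfy the density condition. Both random-walk and stationary discrepancy dynamics are allowed. The path $\zeta$ may vary with the hazard, provided its bound is fixed. All other model quantities are fixed.

## 4 Restart Evidence under Forgetting

### 4.1 The total evidence for a candidate

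Lemma 1 shows that $p_{s,t}$ converges as $s\to-\infty$. We measure each expert against this infinitely old expert:
$$\ell_{s,t}=\log\frac{p_{s,t}(Y_t)}{p_{-\infty,t}(Y_t)},\qquad \Lambda_{s,t}=\sum_{u=s}^t\ell_{s,u},\qquad \Lambda_s^*=\sup_{t\ge s}\Lambda_{s,t}.$$
Put $B_{s,t}=e^{\Lambda_{s,t}}$, $B_s=\lim_{t\to\infty}B_{s,t}$ and $\mu_s=\mathbb EB_s$. When $\zeta$ is constant, $\mu_s$ has a common value $\mu$.

If $f$ and $\zeta$ are replaced by zero, $\Lambda_{0,k}$ becomes a constant plus a quadratic form $\frac12\langle\xi,Q_k\xi\rangle$, with $Q_k$ symmetric and of finite rank. Define the **evidence exponent**
$$c=\sup_{k\ge0}\lambda_{\max}(Q_k).$$
It depends only on the discrepancy filter and the covariance of the stream.

**Proposition 1 (Finite evidence).** *Under Assumption 1, $0<c<\infty$, and $B_s$ exists in $(0,\infty)$ almost surely. Uniformly in $s$,*
$$\log\mathbb P(\Lambda_s^*>x)=-x/c+o(x)\qquad(x\to\infty).$$
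*If $c<1$, the $\mu_s$ are bounded above and away from zero.*

*Interpretation.* The simulator and the mean path do not affect the tail exponent. Even at a true jump, evidence stops accumulating. In particular, the persistent positive drift assumed for the expected-delay bound in [17, Appendix C] cannot occur under Assumption 1.

### 4.2 The weight of the anchor

**Proposition 2 (Anchor erosion).** *Let $c<1$, and fix $p\in(1,2]$ with $p<1/c$. Put $S_t=\sum_{s=2}^th_s\mu_s$. Along any sequence of hazard schedules and horizons $T\le\infty$ with $\sum_{t\le T}h_t^p\to0$,*
$$\sup_{t\le T}\,|\log w_{1,t}+S_t|\to0\quad\text{in probability}.$$

*Interpretation.* The anchor's weight follows a deterministic curve. Expert $s$ overtakes the anchor essentially when its evidence exceeds
$$x_s=\log(\rho_B/h_s)-S_s.\tag{3}$$

## 5 The Restart Time

Assumption 1 is in force throughout this section.

### 5.1 Constant hazard

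Let $h_t=h\to0$ and $L=\log(1/h)$.

**Theorem 1 (Timer regime).** *Suppose $c<1$, and let*
$$t_h=\min\Big\{t:h\sum_{s=2}^t\mu_s\ge(1-c)L\Big\}.$$

*(a) We have $t_h\asymp L/h$, and $\tau/t_h\to1$ in probability.*

*(b) Let $J_h$ be a deterministic set with $|J_h\cap[1,2t_h]|\le h^{-a}$ for a fixed $a<1$. The probability that an expert born in $J_h$ triggers the restart tends to zero.*

*(c) If $\zeta$ is a fixed constant, there are deterministic times $t_h^*\sim(1-c)L/(\mu h)$ such that, for every real $u$,*
$$\mathbb P\{\mu h(\tau-t_h^*)>u\}\to\exp(-e^{u/c}).$$
*The margin enters $t_h^*$ only through the additive term $\log\rho_B/(\mu h)$.*

*Interpretation.* On a stationary stream the threshold (3) is about $L-\mu hs$. The largest evidence among roughly $1/h$ candidates is about $cL$, and the restart occurs when the two meet. In (b), take $J_h$ to be the batches near true jumps. Even with polynomially many jumps before the restart, the winning expert is born at none of them.

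**Theorem 2 (Overconfident regime).** *If $c\ge1$, then $\log\tau/L\to1/c$ in probability.*

Thus $\tau=h^{-\min(1,1/c)+o_{\mathbb P}(1)}$. No learner satisfying Assumption 1 postpones the restart beyond order $h^{-1}\log(1/h)$, even when the system is static and the noise is independent.

### 5.2 Decaying hazard

**Theorem 3 (Sharp hazard threshold).** *Suppose $c<1$ and $\zeta$ is a fixed constant. Let $h_t=\kappa/(\lambda+t)$, with $\kappa>0$ fixed and $\lambda\to\infty$.*

*(a) If $\kappa<(1-c)/\mu$, then $\mathbb P(\tau<\infty)\to0$.*

*(b) If $\kappa>(1-c)/\mu$, then*
$$\frac{\log\tau}{\log\lambda}\to\frac{\mu\kappa}{\mu\kappa+c-1}\quad\text{in probability}.$$

The schedule $1/(200+r)$ of [17], with $r$ read as the anchor's age, has $\kappa=1$. In the correctly specified model of Section 6 we have $\mu=1$. Schedules with $\kappa=1$ then lie above the threshold and give a false restart at time $\lambda^{1/c+o_{\mathbb P}(1)}$.

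### 5.3 Pruning and anchored births

**Proposition 3 (Stopping the erosion).** *Let $h_t=h\to0$.*

*(a) After each restart check, retain the anchor and at most $M-1$ other experts, chosen by any rule, and renormalize. If $Mh\to0$, then $\mathbb P\{\tau\le(Mh)^{-p}\}\to0$ for every $0<p<1/c$.*

*(b) Without pruning, replace the newborn mass $h$ in (2) by $h\,w_{1,t-1}$, in the manner of [2, 3]. If $\zeta$ is a fixed constant, then $\tau/\bar t_h$ converges in law to a unit exponential variable, for deterministic $\bar t_h=h^{-1/c+o(1)}$.*

*Interpretation.* Pruning is introduced in [17] to save computation, but it also changes the statistical procedure. When $c<1$, any budget $M\le h^{-a}$ with $a<1-c$ delays the restart by a power of $1/h$.

## 6 Explicit Constants for Stationary Forgetting

Take $0<\rho_\delta<1$, $q_\delta=1-\rho_\delta^2$ and $\eta_\delta=1$. Suppose the stream has $\alpha>0$ times the covariance that the learner assumes:
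$$\operatorname{Cov}(Y_s,Y_t)=\alpha\big(\rho_\delta^{|t-s|}\Pi_0+\mathbf 1_{\{s=t\}}R\big).$$
Let $\nu_1\ge\nu_2\ge\cdots$ be the positive eigenvalues of $R^{-1/2}\Pi_0R^{-1/2}$. Define $c_j\in(0,\rho_\delta)$ by
$$c_j+\frac1{c_j}=\rho_\delta+\frac1{\rho_\delta}+\frac{1-\rho_\delta^2}{\rho_\delta\,\nu_j}.\tag{4}$$
We call the parameter *known* if $f(\theta)=\zeta_t$ for all $\theta$ and $t$.

**Proposition 4 (Closed forms).** *The $c_j$ are the nonzero canonical correlations between the past and future of the stream. For every simulator and mean path satisfying Assumption 1, $c=\alpha c_1$. If the parameter is known and $\alpha c_1<1$, then*
$$\mu=\prod_j\Big(\frac{1-c_j^2}{1-\alpha^2c_j^2}\Big)^{1/2}.$$

The transition occurs at $\alpha=1/c_1$. Table 1 evaluates (4) at two persistence values studied in [17]. For a persistent, well-observed discrepancy, a small underestimate of the variance changes the regime.

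**Table 1.** Values of $c_1$, with the critical variance factor $1/c_1$ in parentheses.

| | $\nu_1=1$ | $\nu_1=10$ | $\nu_1=100$ |
|---|---|---|---|
| $\rho_\delta=0.90$ | 0.627 (1.60) | 0.836 (1.20) | 0.891 (1.12) |
| $\rho_\delta=0.97$ | 0.780 (1.28) | 0.920 (1.09) | 0.962 (1.04) |

The timer persists when every modeling assumption, including the hazard, is correct.

**Corollary 1 (Data from the change-point prior).** *Let $\alpha=1$ and let the parameter be known. At each batch $t\ge2$, independently with probability $h$, redraw the discrepancy from its prior. Then the limit in Theorem 1(c) holds with $c=c_1$, $\mu=1$ and the same $t_h^*$. The number of true changes before $\tau$ is $(1-c_1+o_{\mathbb P}(1))L$. For every fixed $D$, the probability of a true change in $[\tau-D,\tau]$ tends to zero.*

## 7 Conclusion

With forgetting experts, each candidate change receives a finite amount of evidence. The tail exponent $c$ of that evidence governs the hard restart. For $c<1$ and a small constant hazard, the anchor loses weight deterministically and the restart follows a timer. Hazards below the threshold of Theorem 3, pruning and anchored births each remove this effect. The limit law for $c\ge1$ and the boundary case of Theorem 3 remain open.

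# Appendix

**Appendix organization.** Appendix A treats the evidence and Appendix B the anchor weight. Appendix C proves the first-order results, Appendix D the limit laws, and Appendix E the closed forms. Appendix F discusses limitations.

**Appendix notation conventions.** The constants $C<\infty$ and $\beta<1$ may increase from line to line. They do not depend on time indices, hazards or the particular bounded path $\zeta$. The sub-exponential and sub-Gaussian norms satisfy $\|UV\|_{\psi_1}\le\|U\|_{\psi_2}\|V\|_{\psi_2}$. We write "whp" for "with probability tending to one".

## A Forgetting and Evidence Tails

### A.1 Local approximation

For $s\le t\le s+m$, let $\ell^{(m)}_{s,t}$ be $\ell_{s,t}$ recomputed with $\xi_j=0$ for $j<s-m$. For $t>s+m$, set $\ell^{(m)}_{s,t}=0$. Let $\Lambda^{(m)}_{s,t}$ be the partial sums and $\Lambda_s^{(m)}$ their maximum. These depend only on $\xi_{s-m},\dots,\xi_{s+m}$. They differ from $\Lambda_{s,t}$ and $\Lambda_s^*$ by at most
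$$\Delta_s^{(m)}=\sum_{t\ge s}|\ell_{s,t}-\ell^{(m)}_{s,t}|.$$

**Lemma 1 (Exponential forgetting).** *The expert born at $-\infty$ exists, $\|\ell_{s,s+k}\|_{\psi_1}\le C\beta^k$, and $\|\Delta_s^{(m)}\|_{\psi_1}\le C\beta^m$. In particular,*
$$\mathbb P(\Delta_s^{(m)}>\varepsilon)\le2\exp(-\varepsilon\beta^{-m}/C).\tag{5}$$

*Proof. Parameter stage.* Let $d_H(q,q')=\sup\log(q/q')-\inf\log(q/q')$. For probability densities, $|\log(q/q')|\le d_H(q,q')$. By Birkhoff's theorem [5], a transition density with values in $[a_0,a_1]\subset(0,\infty)$ contracts $d_H$ by a factor at most $(a_1-a_0)/(a_1+a_0)$.

All forecast densities lie between two positive constants. Reweighting two densities with observations $Y$ and $Y'$ increases $d_H$ by at most $C|Y-Y'|$. Hence two experts born no later than $s$ and fed streams $Y,Y'$ satisfy
$$d_H(\bar q_t,\bar q_t')+|\hat f_t-\hat f_t'|\le C\beta^{t-s}+C\sum_{u=s}^t\beta^{t-u}|Y_u-Y_u'|.\tag{6}$$

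*Discrepancy stage.* Choose observation coordinates with $R=I$ and $\Pi_0$ diagonal. A coordinate with zero prior variance has $b=0$ throughout. In a coordinate with prior variance $\nu>0$, the variance evolves by
$$v\mapsto\rho_\delta^2v/(1+\eta_\delta v)+q_\delta\nu .$$
This map is a strict contraction of $[\min(1,q_\delta)\nu,\infty)$. Thus $\Pi_k$ and $\Gamma_k$ converge geometrically, and the coefficient $\rho_\delta/(1+\eta_\delta v)$ of $b$ in (1) is at most $\beta$. It follows that $\|b_{s,t}\|_{\psi_2}\le C$.

Subtracting two copies of (1) and using (6) gives two estimates.

- For births $s'<s$ and the same stream, the state differences at time $t$ have $\psi_2$-norm at most $C\beta^{t-s}$. This also proves convergence as $s'\to-\infty$.
- For the truncated stream $Y'$, we have $\|Y_u-Y'_u\|_{\psi_2}\le C\min(1,\beta^{u-s+m})$. For a common birth time, the state differences at $t\ge s$ therefore have $\psi_2$-norm at most $C\beta^{t-s+m}$.

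Finally, with $N=1+|b|+|b'|+|Y|+|Y'|$, comparing the Gaussian integrands gives
$$|\log p(Y)-\log p'(Y')|\le d_H(\bar q,\bar q')+CN(|b-b'|+|Y-Y'|)+CN^2\|\Pi-\Pi'\|.$$
The first estimate now bounds $\ell_{s,s+k}$. The second bounds the terms of $\Delta_s^{(m)}$ with $t\le s+m$, and the first bounds the remaining terms. ∎

### A.2 Proof of Proposition 1

Let $e_{s,t}$ be the prediction error $Y_t-b_{s,t}$ computed with $f$ and $\zeta$ replaced by zero. It is linear in $\xi$, with uniformly bounded operator norm and variance. By linearity of (1), the actual error is $e_{s,t}+d_{s,t}$. Here $d_{s,t}$ is $\zeta_t$ plus a geometrically weighted sum of the vectors $\hat f_{s,u}-\zeta_u$, so $|d_{s,t}|\le C$. Using the inner product defined by $\Sigma_{t-s}^{-1}$,
$$\begin{aligned}\log p_{s,t}(Y_t)&=-\tfrac12\|e_{s,t}\|^2+G_{s,t},\\ G_{s,t}&=-\tfrac12\log\det(2\pi\Sigma_{t-s})+\log\int e^{-\langle e_{s,t},\,d_{s,t}-f\rangle-\frac12\|d_{s,t}-f\|^2}\,\bar q_{s,t}\,d\theta .\end{aligned}\tag{7}$$
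Thus $|G_{s,t}|\le C(1+|e_{s,t}|)$, including for $s=-\infty$. For fixed $k$, $\Lambda_{s,s+k}$ is a shifted copy of $\frac12\langle\xi,Q_k\xi\rangle$ plus a remainder that is sub-Gaussian uniformly in $s$.

Lemma 1 with $f=\zeta=0$ bounds the variance $\frac12\|Q_k\|_{\mathrm{HS}}^2$ uniformly in $k$, so $c<\infty$. To see that $c>0$, keep $f=\zeta=0$ and let only $\xi_{-1}$ and $\xi_0$ be nonzero. Since $\Psi_0$ has full row rank, we can arrange $\Gamma_\infty Y_{-1}\ne0$ and $Y_0=0$. Then $e_{0,0}=0$ and $e_{-\infty,0}\neq0$, so $\langle\xi,Q_0\xi\rangle>0$.

If $\lambda_{\max}(Q_k)>0$, diagonalization gives
$$\log\mathbb P\big(\tfrac12\langle\xi,Q_k\xi\rangle>x\big)\sim-x/\lambda_{\max}(Q_k).$$
A sub-Gaussian remainder does not change this rate. Choosing $\lambda_{\max}(Q_k)$ close to $c$ gives the lower tail bound.

For the upper bound, use $\Lambda_s^*\le\max_{k\le m}\Lambda_{s,s+k}+\Delta_s^{(m)}$. Given $\varepsilon\in(0,1)$, fix $m$ so large that (5) yields $\mathbb P(\Delta_s^{(m)}>\varepsilon x)\le2e^{-x/c}$. The finite maximum exceeds $(1-\varepsilon)x$ with probability at most $e^{-(1-\varepsilon)x/c+o(x)}$. Let $\varepsilon\to0$.

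Consequently,
$$\sup_s\mathbb Ee^{p\Lambda_s^*}<\infty\qquad(0<p<1/c).\tag{8}$$
Lemma 1 shows that $\sum_t\ell_{s,t}$ converges absolutely, and Jensen's inequality gives $\mu_s\ge e^{-C}$. For $c<1$, (8) bounds $\mu_s$ above. ∎

### A.3 Large evidence occurs

**Lemma 2 (Exceedance).** *Fix $0<a<c$ and $0<\delta<1$. As $T\to\infty$, whp there are $s\in[(1-\delta)T,T]$ and $t\in[s,s+\log T]$ with $\Lambda_{s,t}>a\log T$.*

*Proof.* Take $m=\lfloor\log T\rfloor$. By (5), whp $\Delta_s^{(m)}\le1$ for all $1\le s\le T$. The interval contains order $T/\log T$ independent variables $\Lambda_s^{(m)}$. By Proposition 1 and (5), each exceeds $a\log T+1$ with probability $T^{-a/c+o(1)}$. Since $a<c$, whp one of them does. ∎

## B Anchor Erosion

### B.1 The odds recursion

Put $g_s=h_s/(1-h_s)$, $A_t=B_{1,t}/B_1$ and $\bar A=\exp\sup_t|\log A_t|$. Lemma 1 gives
$$\mathbb E\sum_{t\ge t_0}|\log A_t|\le C\beta^{t_0}.\tag{9}$$
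Hence $\bar A$ and $\sum_t|A_t-1|$ are $O_{\mathbb P}(1)$. Iterating (2) gives the posterior-odds identity of [17], which here reads
$$\omega_{s,t}:=\frac{w_{s,t}}{w_{1,t}}=\frac{g_s}{w_{1,s-1}}\,B_{s,t}\,\frac{A_{s-1}}{A_t}.\tag{10}$$
Since $1/w_{1,t}=1+\sum_{s=2}^t\omega_{s,t}$, the variable $U_t=A_t/w_{1,t}$ satisfies
$$U_t=A_t+\sum_{s=2}^tg_sU_{s-1}B_{s,t}.\tag{11}$$

### B.2 Proof of Proposition 2

*Step 1: freezing the evidence.* Define
$$V_t=1+\sum_{s=2}^tg_sU_{s-1}B_s,\qquad D_t=\sum_{s=2}^tg_s|B_{s,t}-B_s|.$$
We have $|B_{s,t}-B_s|\le e^{\Lambda_s^*}\sum_{u>t}|\ell_{s,u}|$. Hölder's inequality, (8) and Lemma 1 give $\|B_{s,t}-B_s\|_p\le C\beta^{t-s}$. By Young's convolution inequality,
$$\mathbb E\sum_{t\le T}\{(g_tB_t)^p+D_t^p\}\le C\sum_{t\le T}g_t^p\to0 .$$
Since $p\le2$, also $\sum_{t\le T}\{(g_tB_t)^2+D_t^2\}\to0$ in probability.

Work on the event $\sup_{t\le T}D_t\le1/2$. Because $V_t$ is increasing and at least one, induction in (11) gives $U_t\le2\bar AV_t$. Therefore
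$$\frac{U_t}{V_t}=1+\frac{A_t-1}{V_t}+\epsilon_t,\qquad|\epsilon_t|\le2\bar AD_t.\tag{12}$$
Now $V_t/V_{t-1}=1+g_tB_tU_{t-1}/V_{t-1}$, and $|\log(1+x)-x|\le x^2/2$ for $x\ge0$. Hence
$$\sup_{t\le T}\Big|\log V_t-\sum_{s=2}^tg_sB_s\Big|\le\sum_{s=2}^T\Big\{2\bar A^2(g_sB_s)^2+g_sB_s\big(|A_{s-1}-1|+2\bar AD_{s-1}\big)\Big\}.$$
The right side tends to zero in probability by the Cauchy–Schwarz inequality. Equation (12) also gives
$$\Big|\frac1{w_{1,t}V_t}-1\Big|\le\bar A\big\{|A_t-1|(1-1/V_t)+2\bar AD_t\big\}.$$
This tends to zero uniformly in probability. Indeed, $V_t\to1$ for $t$ below any fixed $t_0$, and (9) controls $t\ge t_0$.

*Step 2: averaging.* Let $\mathcal F_j=\sigma(\xi_i:i\le j)$ and $\mathcal P_j=\mathbb E(\cdot\mid\mathcal F_j)-\mathbb E(\cdot\mid\mathcal F_{j-1})$. We have
$$\big|B_s-\exp\Lambda^{(m)}_{s,s+m}\big|\le e^{\Lambda_s^*+\Delta_s^{(m)}}\Delta_s^{(m)}.$$
For all large $m$, Hölder's inequality bounds the $L^p$-norm of the right side by $C\beta^m$. When $|j|>m$, $\mathcal P_{s+j}$ annihilates functions of $\xi_{s-m},\dots,\xi_{s+m}$. Thus $\|\mathcal P_{s+j}B_s\|_p\le C\beta^{|j|}$ for all $j$.

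Write $B_s-\mu_s=\sum_{j\in\mathbb Z}\mathcal P_{s+j}B_s$. For each $j$, the terms $g_s\mathcal P_{s+j}B_s$ are martingale differences in $s$. The Burkholder–Davis–Gundy inequality and $p\le2$ give
$$\Big\|\sup_{t\le T}\Big|\sum_{s=2}^tg_s(B_s-\mu_s)\Big|\Big\|_p\le C\sum_j\beta^{|j|}\Big(\sum_{s\le T}g_s^p\Big)^{1/p}\to0 .$$
Finally, $\sum_{s\le T}(g_s-h_s)\mu_s\le C\sum_{s\le T}h_s^2\to0$. ∎

### B.3 Reduction to a deterministic threshold

**Lemma 3 (Threshold comparison).** *Under the conditions of Proposition 2, for each $\varepsilon>0$, whp the following holds for all $2\le s\le T$ and $t\ge s$:*
$$\Lambda_{s,t}>x_s+\varepsilon\ \Longrightarrow\ \omega_{s,t}>\rho_B\ \Longrightarrow\ \Lambda_{s,t}>x_s-\varepsilon .$$

*Proof.* By (10) and Proposition 2,
$$\log(\omega_{s,t}/\rho_B)=\Lambda_{s,t}-x_s+\log(A_{s-1}/A_t)+o_{\mathbb P}(1)$$
uniformly. By (9), $|\log(A_{s-1}/A_t)|\le\varepsilon/2$ for all $t\ge s>s_0$, outside an event of probability $C\beta^{s_0}/\varepsilon$. For $s\le s_0$ we have $x_s\to\infty$, so whp both premises are false. Let $s_0\to\infty$. ∎

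## C First-Order Restart Times

### C.1 Proof of Theorem 1(a) and (b)

Since $\mu_s\asymp1$, we have $t_h\asymp L/h$. Lemma 3 therefore applies with $T=3t_h$. Fix $\delta\in(0,1)$. There is $\delta'>0$ such that, for small $h$,
$$x_s\ge(c+\delta')L\ \text{ for }s\le(1-\delta)t_h,\qquad x_s\le(c-\delta')L\ \text{ for }s\ge(1+\delta)t_h .$$
By Proposition 1 and a union bound,
$$\mathbb P\{\tau\le(1-\delta)t_h\}\le t_h\,h^{1+\delta'/c+o(1)}+o(1)\to0 .$$
Lemma 2, applied to births in $[(1+\delta)t_h,(1+2\delta)t_h]$, gives $\tau\le(1+2\delta)t_h+O(L)$ whp. This proves (a).

By (a), whp every triggering expert has $s\le(1+\delta)t_h$, and hence $x_s\ge(c-C\delta)L$. The probability in (b) is therefore at most $h^{-a}h^{1-C\delta/c+o(1)}+o(1)$. This tends to zero for small $\delta$. ∎

### C.2 Proof of Theorem 2

Let $T=h^{-\gamma}$ and $Z=\sum_{s=2}^Tg_se^{\Lambda_s^*}$. Induction in (11) gives $U_t\le\bar Ae^Z$ for $t\le T$. By (10), $\omega_{s,t}\le\bar A^2Ze^Z$ for $s\le T$.

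If $0<\gamma<1/c$, choose $p\in(\gamma,1/c)$. Then $p<1$, and (8) gives $\mathbb EZ^p\le CTh^p\to0$. Thus $\tau>T$ whp.

If $\gamma>1/c$, choose $a<c$ with $a\gamma>1$. By (10), $\omega_{s,t}\ge hB_{s,t}/\bar A^2$. Lemma 2 then gives $\tau\le T+\log T$ whp. ∎

### C.3 Proof of Theorem 3

For $p>1$, $\sum_th_t^p=O(\lambda^{1-p})$, so Lemma 3 applies with $T=\infty$. Uniformly in $s$,
$$x_s=\log\lambda+(1-\mu\kappa)\log(1+s/\lambda)+O(1).$$
For $1<p<1/c$ and $T'\le\infty$, (8) bounds the probability that an expert born by time $T'$ ever overtakes the anchor by
$$C\lambda^{-p}\sum_{s\le T'}(1+s/\lambda)^{-p(1-\mu\kappa)}+o(1).\tag{13}$$

In case (a), choose $p$ with $p(1-\mu\kappa)>1$. With $T'=\infty$, (13) is $O(\lambda^{1-p})+o(1)$.

In case (b), put $\gamma_*=\mu\kappa/(\mu\kappa+c-1)>1$ and $a(\gamma)=\mu\kappa+\gamma(1-\mu\kappa)$. Then $a(\gamma)-c\gamma$ has the sign of $\gamma_*-\gamma$. For $1<\gamma<\gamma_*$ and $T'=\lambda^\gamma$, (13) is $O(\lambda^{\gamma-pa(\gamma)})+o(1)$. This tends to zero when $p$ is close to $1/c$.

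For $\gamma>\gamma_*$, we have $x_s=a(\gamma)\log\lambda+O(1)$ on $[\lambda^\gamma/2,\lambda^\gamma]$. Lemma 2 gives $\tau\le2\lambda^\gamma$ whp. ∎

### C.4 Proof of Proposition 3(a)

Identity (10) remains valid for retained experts. Before the restart, $1/w_{1,s-1}\le1+(M-1)\rho_B\le M\rho_B$. A restart by time $T=(Mh)^{-p}$ therefore requires
$$2Mh\,\bar A^2\max_{2\le s\le T}e^{\Lambda_s^*}>1 .$$
By (8) with an exponent in $(p,1/c)$, the left side tends to zero in probability. ∎

## D Limit Laws

In this appendix $\zeta$ is a fixed constant, so the evidence variables are stationary in the birth time. Put
$$m=\lceil L^{1/8}\rceil,\qquad n=\lceil L^{1/2}\rceil,\qquad W=\max_{1\le s\le n}\Lambda_s^{(m)},\qquad F(x)=\mathbb P(W>x).$$
The variable $W$ is a function of the standard normal vector $z=(\xi_{1-m},\dots,\xi_{n+m})$, whose dimension is $N=O(\sqrt L)$. Working with the block maximum accounts for any clustering of neighboring candidates.

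Setting coordinates of $\xi$ to zero compresses $Q_k$. By (7), every partial sum entering $W$ therefore has the form
$$\tfrac12z^\top Qz+G(z),\qquad\lambda_{\max}(Q)\le c,\qquad|G(z)|\le Cm(1+|z|).\tag{14}$$

### D.1 Approximate homogeneity

**Lemma 4 (Dilation).** *Fix $C_1$. Uniformly over $|z|^2\le C_1L$ and $|r-1|\le C_1/L$, we have $W(rz)=r^2W(z)+o(1)$.*

*Proof.* In (14), $(r^2-1)G(z)=O(m/\sqrt L)=o(1)$. It remains to show that $G(rz)-G(z)=o(1)$.

In the truncated computation for birth $s$, the new expert has a deterministic state at time $s_0=s$. The infinitely old expert has a deterministic state at time $s_0=s-m$. For either expert and $s_0\le u\le s+m$, $\hat f_u(rz)$ is the mean of $f(\theta_u)$ under the path law proportional to $e^{r\phi}\varrho$ on $\Theta^{u-s_0+1}$, where
$$\phi(\theta_{s_0},\dots,\theta_u)=\eta_\theta\sum_{j=s_0}^u(Y_j(z)-\zeta)^\top\Sigma_\theta^{-1}f(\theta_j).$$
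The probability measure $\varrho$ does not depend on $r$ or $z$, and its density is at least $C^{-m}$.

The function $\phi$ is $Cm\sqrt L$-Lipschitz in the maximum norm. Considering a small cube at its maximizer gives $\varrho(\phi\ge\max\phi-1)\ge e^{-Cm\log L}$. Write $E_r$ for expectation under the path law. Nonnegativity of relative entropy gives
$$rE_r\phi\ge\log\int e^{r\phi}d\varrho\ge r(\max\phi-1)-Cm\log L .$$
Hence, for $r\in[1/2,2]$,
$$|\partial_r\hat f_u(rz)|=|\operatorname{Cov}_r(f(\theta_u),\phi)|\le2\|f\|_\infty E_r(\max\phi-\phi)\le Cm\log L .$$

Replacing $z$ by $rz$ thus changes $\hat f_u$, and hence $d$ in (7), by $O(m\log L/L)$. It changes $e$ by $O(L^{-1/2})$. By (6), it changes $\bar q$ by $O(L^{-1/2})$ in $d_H$. Since $|e|=O(\sqrt L)$, each $G_{s,t}$ changes by $O(m\log L/\sqrt L)$. There are $O(m)$ such terms, and $m^2\log L/\sqrt L\to0$. ∎

### D.2 Tail ratios

**Lemma 5 (Block tail ratio).** *For fixed $y$, uniformly for $x/L$ in compact subsets of $(0,\infty)$,*
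$$F(x)=e^{-x/c+o(L)},\qquad F(x+y)/F(x)\to e^{-y/c}.$$

*Proof.* The first statement follows from Proposition 1, (5) and $\log n=o(L)$. For the second, fix $\varepsilon\in(0,1)$ and let
$$E=\Big\{z:W(z)>x,\ \big|\tfrac12|z|^2-x/c\big|\le\varepsilon x/c\Big\}.$$
By (14), for small $h$ the event $W>x$ is impossible when $\frac12|z|^2<(1-\varepsilon)x/c$. Since $N=o(L)$, the chi-square Chernoff bound gives
$$\mathbb P\big\{\tfrac12|z|^2>(1+\varepsilon)x/c\big\}\le e^{-(1+\varepsilon)x/c+o(L)}=o(F(x)).$$
Thus $\mathbb P(E)\sim F(x)$.

Take $r^2=1+(y+\varepsilon)/x$. By Lemma 4, $rE\subset\{W>x+y\}$ for small $h$. A change of variables and $r^N\to1$ give
$$F(x+y)\ge r^N\,\mathbb E\big[e^{-(r^2-1)|z|^2/2};E\big]\ge(1-o(1))\,e^{-(y+\varepsilon)/c-\varepsilon|y+\varepsilon|/c}\,F(x).$$
Letting $\varepsilon\to0$ gives the lower limit of the ratio. Applying that bound to $(x+y,-y)$ gives the upper limit. ∎

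### D.3 Proof of Theorem 1(c)

Let $x^*=\inf\{x:F(x)\le\mu hn/c\}$. Lemma 5 gives $x^*=cL+o(L)$ and $F(x^*)\sim\mu hn/c$. Define
$$t_h^*=1+\frac{\log(\rho_B/h)-x^*}{\mu h},\qquad\text{so that}\qquad x_s=x^*-\mu h(s-t_h^*).$$
Let $\sigma(y)$ be the first $s\ge2$ with $\Lambda_s^{(m)}>x_s+y$.

Divide the births up to $t_h^*+u/(\mu h)$ into alternating long blocks of length $n$ and short blocks of length $2m$. The long blocks are independent. The threshold varies by $o(1)$ within a block and lies in $[cL/2,2L]$. A final incomplete block has vanishing exceedance probability.

Consider a long block at rescaled position $v=\mu h(s-t_h^*)$. By Lemma 5 and monotonicity, it contains an exceedance with probability
$$(1+o(1))\,\frac{\mu hn}{c}\,e^{(v-y)/c},$$
locally uniformly in $v$. These positions have spacing $(1+o(1))\mu hn$. Lemma 5 also gives $F(x+1)\le e^{-1/(2c)}F(x)$ on $[cL/2,2L]$, which supplies an integrable bound as $v\to-\infty$. The long-block probabilities therefore tend to zero uniformly, and their sum tends to
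$$\int_{-\infty}^uc^{-1}e^{(v-y)/c}\,dv=e^{(u-y)/c}.$$

A long block contains $\lfloor n/(4m)\rfloor$ independent copies of a short block. A short block therefore exceeds a level $x$ in this range with probability at most $C(m/n)F(x)$. The short blocks contribute $o(1)$ in total, and so
$$\mathbb P\{\mu h(\sigma(y)-t_h^*)>u\}\to\exp(-e^{(u-y)/c}).$$

By (5), whp $\Delta_s^{(m)}\le\varepsilon$ for all $2\le s\le3t_h$. Lemma 3 then gives $\sigma(-2\varepsilon)\le\tau\le\sigma(2\varepsilon)+m$ whp. Since $hm\to0$, letting $\varepsilon\to0$ completes the proof. ∎

### D.4 Proof of Proposition 3(b)

The factor $1/w_{1,s-1}$ disappears from (10). The proof of Lemma 3 then applies for every $c>0$ and $T=\infty$, with the constant threshold $x=\log(\rho_B/h)$. Put $\bar t_h=n/F(x)=h^{-1/c+o(1)}$.

Fix $u>0$. Up to time $u\bar t_h$ there are $(u+o(1))/F(x)$ independent long blocks. Each exceeds $x+y$ with probability $(e^{-y/c}+o(1))F(x)$. Short blocks are negligible as in D.3. Truncation errors are negligible by (5), because $\bar t_h=e^{O(L)}$. The probability of no exceedance thus tends to $\exp(-ue^{-y/c})$. Take $y=\pm2\varepsilon$ and let $\varepsilon\to0$. ∎

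## E Stationary Forgetting

### E.1 Proof of Proposition 4

To compute $c$, set $f=\zeta=0$. The evidence is the same when the parameter is known. In the coordinates of Lemma 1, the learner's model splits into independent scalar modes
$$y_t=\sqrt{\nu_j}\,u_t+\epsilon_t,$$
together with pure-noise coordinates that contribute no evidence. Here $u_t$ is a unit-variance AR(1) process with coefficient $\rho_\delta$, and $\epsilon_t$ is standard white noise. Each expert is the exact Kalman filter started from the stationary law. Mode $j$ therefore contributes $\log\{p(y_{0:k})/p(y_{0:k}\mid y_{<0})\}$ to $\Lambda_{0,k}$.

The past and $y_{0:k}$ are conditionally independent given $u_0$. They have a single nontrivial pair $(U,V)$ of unit-variance canonical variables, whose correlation satisfies
$$c_{j,k}^2=\operatorname{Var}\mathbb E(u_0\mid y_{<0})\cdot\operatorname{Var}\mathbb E(u_0\mid y_{0:k}).$$
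Put $Z_\pm=(U\pm V)/\sqrt{2(1\pm c_{j,k})}$. As in Pinsker's representation [12, 15], the bivariate normal density shows that the contribution equals
$$\tfrac12\log(1-c_{j,k}^2)+\tfrac12c_{j,k}(Z_-^2-Z_+^2).$$
Under the true law, the $Z_\pm$ are independent $\mathcal N(0,\alpha)$ variables. The nonzero eigenvalues of $Q_k$ are therefore $\pm\alpha c_{j,k}$. When all $\alpha c_{j,k}<1$,
$$\mathbb EB_{0,k}=\prod_j\{(1-c_{j,k}^2)/(1-\alpha^2c_{j,k}^2)\}^{1/2}.$$

Under the learner's model, let $v=\operatorname{Var}\mathbb E(u_0\mid y_{\le0})$. Then $\operatorname{Var}\mathbb E(u_0\mid y_{<0})=\rho_\delta^2v$. By time reversibility, $\operatorname{Var}\mathbb E(u_0\mid y_{0:k})\uparrow v$. Hence $c_{j,k}\uparrow\rho_\delta v$. The steady-state precision update is
$$\frac1{1-v}=\frac1{1-\rho_\delta^2v}+\nu_j .$$
With $c_j=\rho_\delta v$, this becomes $c_j(1-\rho_\delta^2)=\nu_j(\rho_\delta-c_j)(1-\rho_\delta c_j)$, which is (4). Its root increases with $\nu_j$, so $c=\alpha c_1$. The formula for $\mu$ follows from (8) and dominated convergence. ∎

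### E.2 Proof of Corollary 1

Let $T=\lceil2L/h\rceil$. Write $\mathbb P_h$ and $\mathbb P_0$ for the laws of $Y_{1:T}$ with and without changes. Under $\mathbb P_h$, (2) is the exact posterior of the start of the current segment. Bayes' rule gives
$$d\mathbb P_h/d\mathbb P_0=(1-h)^{T-1}/w_{1,T}.$$
Since $\mu=1$, Proposition 2 shows that this ratio tends to one in $\mathbb P_0$-probability. The total variation distance $\mathbb E_0(1-d\mathbb P_h/d\mathbb P_0)_+$ therefore tends to zero, and Theorem 1(c) transfers to $\mathbb P_h$.

The count of changes follows from the binomial law of large numbers at the times $(1\pm\delta)t_h^*$.

Finally, (10) and Proposition 2 give, whp under $\mathbb P_0$,
$$\max_{2\le s\le t\le T}w_{s,t}\le4\bar A^2h\max_{2\le s\le T}e^{\Lambda_s^*}.$$
The right side tends to zero in probability by (8). The left side is a function of $Y_{1:T}$, so it also tends to zero under $\mathbb P_h$. Because $\tau$ is a stopping time, the probability of a change in $[\tau-D,\tau]$ is at most
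$$\mathbb P_h(\tau>T)+\mathbb E_h\Big[\mathbf 1_{\{\tau\le T\}}\sum_{s=\max(2,\tau-D)}^{\tau}w_{s,\tau}\Big].$$
Both terms tend to zero, the second by bounded convergence. ∎

## F Limitations and Scope

The results are asymptotic in the hazard, with the model and the bound on jump sizes fixed. At a moderate hazard, a large jump can supply more than $\log(1/h)$ units of evidence and be detected at once. The theorems therefore do not contradict the recall reported in [17]. Those experiments also retain only five experts, whereas Theorems 1–3 concern the unpruned rule. Proposition 3(a) gives only a lower bound for the pruned restart time. We report no simulations and no convergence rates.

The analysis covers the first restart, a fixed design, Gaussian fluctuations and a hazard common to all experts. It uses the exact parameter posterior, since independent finite particle clouds do not merge exactly. It excludes the carry-over case $q_\delta=0$ and residual re-anchoring, in which the discrepancy learner does not forget.
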